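# Probabilistic Label Trees: A Counterexample and a Short Proof of Generic Identifiability among Minimal Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. state that their algorithm recovers the structure and weights of a probabilistic label tree whenever sibling weights are distinct. We show that this statement is false for every learning algorithm, because a balanced tree and an unbalanced tree can generate identical data. We then prove a corrected statement. Suppose the leaf distributions are distinct and the weight contrasts are linearly independent over the rationals. Then the tree is determined among all trees with no more leaves, up to reordering siblings and shifting their weights by a common vector. The proof prunes the tree to two leaves and reads off one logistic curve. If, in addition, the support of the features contains a ball and a bound on the number of leaves is known, penalized joint maximum likelihood converges to this tree.

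## 1. Introduction

In this paper, we study when a label tree can be recovered from the labels that it generates. A label tree is fast when it is balanced, so it matters whether data produced by a balanced tree could lead a learner to an unbalanced one.

In [7], Liu et al. address this question with their Theorem 1. It assumes i.i.d. data from a label tree with distinct sibling weights, and features whose support fills some neighborhood. It concludes that the structure and weights found by their stagewise algorithm converge to the true ones.

**This theorem is false as stated, so we do not prove it at full strength.** Section 3 gives counterexamples, which remain valid when the usual symmetries of the softmax are disregarded. The statement that we prove differs from the original in three ways.

1. The true tree must be *generic*, meaning that it has distinct leaf distributions and rationally independent weight contrasts. This excludes a set of parameters of measure zero.
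2. Weights are recovered up to a common shift within each group of siblings.
3. The likelihood is maximized jointly, over trees of bounded size and with a penalty on the number of leaves.

Each change responds to a failure exhibited in Section 3. The depth, branching factors and feature dimension are arbitrary.

Section 4 proves identifiability, which is the step that the argument in [7] addresses. The proof uses only linear algebra and the independence of exponentials, with no induction over the levels of the tree. Section 5 supplies the passage from identifiability to convergence.

## 2. Overview of the Model

A *label tree* $T$ is a finite rooted tree in which every internal node $s$ has a set $\sigma(s)$ of at least two children. Each non-root node $c$ has a weight $\mathbf w_c\in\mathbb R^d$. Each leaf $\ell$ has a distribution $q_\ell$ on the $K\ge2$ labels. Given $\mathbf x$, we walk down from the root, moving from $s$ to its child $c$ with probability

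$$\frac{e^{\mathbf w_c^\top\mathbf x}}{\sum_{b\in\sigma(s)}e^{\mathbf w_b^\top\mathbf x}},\tag{1}$$

and draw a label at the leaf that we reach. This defines $p_T(y|\mathbf x)$. We write $|T|$ for the number of leaves and $g(t)=1/(1+e^{-t})$ for the logistic function.

Two trees are *equivalent*, written $T\sim T'$, if $p_T=p_{T'}$ on a nonempty open set of feature vectors. Equation (1) depends only on the *sibling differences* $\mathbf w_a-\mathbf w_b$. We therefore write $T\cong T'$ if some isomorphism of rooted trees preserves all sibling differences and leaf distributions.

Choose a reference child at each internal node, and subtract its weight from the weight of each of its siblings. We call the resulting vectors *contrasts*. There are $\sum_s(|\sigma(s)|-1)=|T|-1$ of them. Their span over $\mathbb Q$, denoted $V(T)$, is the span of all sibling differences, whatever references are chosen. The tree is *generic* if

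- **(A)** its contrasts are linearly independent over $\mathbb Q$, that is, $\dim_{\mathbb Q}V(T)=|T|-1$, and
- **(B)** its leaf distributions are pairwise distinct.

Condition (A) fails only on countably many proper linear subspaces of the weight space, even when $d=1$. It is also implied by ordinary linear independence of the contrasts. Condition (B) includes the ideal case in [7] of one leaf per class. It excludes trees in which two leaves output the same class with certainty.

### 2.1. Previous Work on Identifiability

A label tree is a hierarchical mixture of experts [6] with constant experts. In [5], Jiang and Tanner prove identifiability results for one-level mixtures after removing the permutation and shift symmetries. In [1], Bariletto et al. treat one-level Gaussian mixtures with distinct experts and distinct gating differences. Tran et al. use similar conditions for neural experts [10].

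In [9], Nguyen et al. consider hierarchies with two levels. They use the fact that a Gaussian mixture determines its components at each fixed $\mathbf x$, which is not true of a categorical mixture. We know of no earlier proof that covers categorical leaves and an unknown tree of arbitrary depth.

Several of our ingredients are borrowed. Clearing denominators and using the independence of exponentials is the idea of [7]. Our pruning is a version of taking initial forms in tropical geometry [8]. Fefferman uses generic arithmetic conditions on the weights to identify deep networks [3]. Our first two examples resemble the swap and resize operations of Görgen and Smith [4]. The likelihood bound in Section 5 follows the square-root method of [2, 11].

## 3. Understanding Why the Original Statement Fails

Two failures are immediate. Adding one vector to the weights of all children of a node leaves $p_T$ unchanged. So does splitting a leaf into two leaves that both inherit its distribution. Hence only sibling differences can be recovered, and the size of the competing trees must be controlled. The following examples show that these two repairs are not enough.

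### 3.1. Balanced and Unbalanced Trees with the Same Distribution

Let $k\ge3$, let $\mathbf x$ be uniform on $[-1,1]^k$, and let the label be a string $y\in\{0,1\}^k$ with

$$p(y|\mathbf x)=\prod_{j=1}^k\frac{e^{y_jx_j}}{1+e^{x_j}}.\tag{2}$$

A single node can draw any block $J$ of these bits. Give it one child for each assignment $(y_j)_{j\in J}$, with weight $\sum_{j\in J}y_j\mathbf e_j$. These weights are distinct, and the denominator in Equation (1) factors as $\prod_{j\in J}(1+e^{x_j})$.

Drawing the bits one at a time gives a perfectly balanced binary tree. Alternatively, draw them one at a time until the first $0$ appears, and then draw any remaining bits as one block. This gives a tree whose leaf depths range from $2$ to $k$.

Both trees have one leaf per label, satisfy the hypotheses of [7, Theorem 1], and generate Equation (2). The output of any algorithm has the same law under both, so it cannot converge to the true structure in both cases. This disproves the theorem.

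Revealing the depth and branching factor does not help. Drawing single bits in a different order gives a tree of the same shape, and the sibling difference at its root can be any $\pm\mathbf e_j$.

### 3.2. Repeating a Leaf Distribution

The trees above satisfy (B), so (A) cannot simply be dropped. Neither can (B). Let the root move to an internal node with probability $g(x_1)$ and otherwise output label $0$. Let that node output $1$ with probability $g(x_2)$ and otherwise output $0$. This tree satisfies (A), and $p(1|\mathbf x)=g(x_1)g(x_2)$. Exchanging the two classifiers changes the weights but not the distribution.

### 3.3. Fitting the Root First

The algorithm in [7] fits a one-level tree to the data and keeps the resulting weights at the root. This can fail for a generic tree, even if the fit attains the largest possible average log likelihood up to $o(1)$.

Let $\mathbf x$ be uniform on $[-1,1]^2$. The true root outputs label $1$ with probability $g(\varepsilon x_1)$, where $\varepsilon>0$. Otherwise a second node outputs $2$ with probability $g(x_2)$ and $3$ with the remaining probability. This tree is generic. For every $\varepsilon$, the law of $y$ given $x_2$ alone is

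$$g(x_2)\left(\tfrac12,\tfrac12,0\right)+g(-x_2)\left(\tfrac12,0,\tfrac12\right).$$

This is a one-level binary tree. Its average log likelihood tends to $I-H$, where $H$ is the entropy of $y$ and $I>0$ is the mutual information between $y$ and $x_2$. Neither quantity depends on $\varepsilon$.

Now take any one-level binary tree, with sibling difference $\mathbf v$ and leaf distributions $q,q'$. Since $g(t)\le e^{|t|}/2$, it gives label $y$ probability at most $e^{\|\mathbf v\|_1}(q(y)+q'(y))/2$. Its average log likelihood is therefore at most $\|\mathbf v\|_1$ minus the empirical entropy of the labels. It follows that the fitted differences satisfy $\liminf\|\mathbf v_n\|_1\ge I$ almost surely. For $\varepsilon<I$, they stay away from the true difference $\pm\varepsilon\mathbf e_1$.

### 3.4. Locating the Gaps

The proof in [7] treats the label distribution below each child of the root as a constant, although it generally depends on $\mathbf x$ when the child is not a leaf. It also asserts that different parameters leave a nonzero coefficient after equal exponents are collected. A common shift of the weights already contradicts this.

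## 4. Recovering a Tree by Pruning

A generic tree with two leaves is a single logistic curve, and its sibling difference can be read off directly. We reduce every generic tree to this case.

### 4.1. Pruning Equivalent Trees

By a *functional* we mean a $\mathbb Q$-linear map $\varphi$ into $\mathbb R$, defined on the finite-dimensional rational span of all weights under discussion.

The pruned tree $T^\varphi$ is obtained as follows. At each node, keep the children that maximize $\varphi(\mathbf w_c)$ and delete the others with their subtrees. A node left with one child is merged with that child, keeping its own weight. If $T$ is generic then so is $T^\varphi$, as one sees by choosing surviving children as references.

**Lemma 1.** *If $T\sim T'$, then $T^\varphi\sim T'^{\varphi}$ for every functional $\varphi$.*

*Proof.* Fix $y$. Multiply the equation $p_T(y|\mathbf x)-p_{T'}(y|\mathbf x)=0$ by all softmax denominators of both trees, and collect terms. This gives

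$$\sum_{\mathbf u}a_{\mathbf u}e^{\mathbf u^\top\mathbf x}=0$$

on an open set, where $\mathbf u$ ranges over finitely many distinct sums of weights. Under differentiation in a suitable direction, these exponentials are eigenfunctions with distinct eigenvalues. They are therefore independent, and every $a_{\mathbf u}$ is zero.

Now replace each score $\mathbf w_c^\top\mathbf x$ in both trees by $\mathbf w_c^\top\mathbf x+t\varphi(\mathbf w_c)$. Because $\varphi$ is additive, the same expansion has coefficients $a_{\mathbf u}e^{t\varphi(\mathbf u)}=0$. The modified trees thus agree for all $\mathbf x$ and $t$. As $t\to\infty$, Equation (1) tends to the softmax over the children that maximize $\varphi$, which gives the pruned trees. $\square$

In a generic tree, we can *isolate* any one leaf or any two leaves. Let $\chi(c)=1$ if $c$ lies on the path to a chosen leaf, and let $\chi(c)=0$ otherwise. By (A), a functional can be prescribed freely on the contrasts, so there is one with

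$$\varphi(\mathbf w_a-\mathbf w_b)=\chi(a)-\chi(b)\quad\text{for all siblings }a,b.$$

Exactly the chosen leaves survive in $T^\varphi$.

### 4.2. Matching the Leaves

A dimension count shows that an equivalent tree of no greater size is automatically generic.

**Lemma 2.** *If $T$ is generic, $T'\sim T$ and $|T'|\le|T|$, then $T'$ is generic and has the same leaf distributions as $T$.*

*Proof.* Suppose some sibling difference $\mathbf w_a-\mathbf w_b$ of $T$ lies outside $V(T')$. Choose a functional $\psi$ that is $1$ on this difference and $0$ on $V(T')$. Let $\varphi$ isolate a leaf $\ell$ in the subtree of $a$ and a leaf $m$ in the subtree of $b$.

For small $\varepsilon>0$, the functional $\varphi+\varepsilon\psi$ prunes $T$ to $\ell$, and $\varphi-\varepsilon\psi$ prunes it to $m$. Both prune $T'$ in the same way. Lemma 1 gives $q_\ell=q_m$, contradicting (B). Hence $V(T)\subseteq V(T')$, and

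$$|T|-1=\dim_{\mathbb Q}V(T)\le\dim_{\mathbb Q}V(T')\le|T'|-1\le|T|-1.$$

So $|T'|=|T|$ and $T'$ satisfies (A).

Next, let $\varphi$ isolate a single leaf $\ell$ of $T$. Add to it the functional $\mathbf w\mapsto\mathbf v^\top\mathbf w$, with $\mathbf v$ small enough that $\ell$ is still isolated. The sibling differences of $T'$ are nonzero, so choosing $\mathbf v$ outside finitely many hyperplanes breaks every tie in $T'$. Then $T'$ is also pruned to one leaf, whose distribution is $q_\ell$ by Lemma 1. The $|T|$ distinct leaf distributions of $T$ therefore occupy all $|T|$ leaves of $T'$. $\square$

In particular, any two equivalent generic trees have the same leaf distributions, since the larger one can play the role of $T$.

### 4.3. Reading Off the Structure and Weights

**Theorem 1.** *Suppose $T$ is generic, and $T'$ is any label tree with $|T'|\le|T|$ such that $p_{T'}=p_T$ on a nonempty open set. Then $T'\cong T$.*

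*Proof.* By Lemma 2, $T'$ is generic, and we can identify the leaves of the two trees through their distributions. For leaves $\ell\ne m$, consider the node of $T$ at which their paths separate. Let $a$ and $b$ be its children leading to $\ell$ and $m$, and put $\delta(\ell,m)=\mathbf w_a-\mathbf w_b$. Define $\delta'$ in the same way from $T'$.

Let $\varphi$ isolate $\ell$ and $m$ in $T$. The trees $T^\varphi$ and $T'^{\varphi}$ are generic and equivalent, so both have exactly these two leaves. Their equivalence says that

$$q_m+g\big(\delta(\ell,m)^\top\mathbf x\big)(q_\ell-q_m)=q_m+g\big(\delta'(\ell,m)^\top\mathbf x\big)(q_\ell-q_m)$$

on an open set. Since $q_\ell\ne q_m$ and $g$ is injective, $\delta=\delta'$.

Let $\Lambda(a)$ be the set of leaves in the subtree of $a$. By (A), different ordered pairs of siblings have different differences. The level sets of $\delta$ are therefore exactly the products $\Lambda(a)\times\Lambda(b)$ for distinct siblings $a,b$, and the same holds for $\delta'$ in $T'$. So the two trees have the same sets $\Lambda(a)$. These sets and the full leaf set, ordered by inclusion, form the rooted tree. The values of $\delta$ are its sibling differences. $\square$

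## 5. Learning the Tree from Data

Given training pairs $(y_i,\mathbf x_i)$, let $\mathcal L_n(U)=\sum_{i=1}^n\log p_U(y_i|\mathbf x_i)$ for a tree $U$. Fix a bound $M$. Let $\hat T_n$ be any estimator that comes within $1$ of the supremum of

$$\mathcal L_n(U)-\sqrt n\,|U|\tag{3}$$

over all label trees with $|U|\le M$. We do not claim that this optimization can be done efficiently.

No bound on the weights is needed. Weights that diverge prune the tree, and Theorem 1 shows that a smaller tree cannot fit the true distribution.

**Theorem 2.** *Suppose the data are i.i.d., the labels are generated by a generic tree $T$ with $|T|\le M$, and the support of $\mathbf x$ contains a ball. Then, almost surely, $\hat T_n$ is isomorphic to $T$ as a rooted tree for all large $n$. Under suitable isomorphisms, its sibling differences and leaf distributions converge to those of $T$.*

*Proof.* Almost surely, every ball in the support with rational center and radius receives a positive limiting fraction of the $\mathbf x_i$. Condition on a feature sequence with this property. The constants in $O(\cdot)$ below depend only on $d$, $K$ and $M$.

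*Bounding the likelihood.* Group the trees with at most $M$ leaves into classes. Two trees share a class if they have the same shape, and if all the numbers $q_\ell(y)$ and $g((\mathbf w_a-\mathbf w_b)^\top\mathbf x_i)$, for siblings $a,b$ and $i\le n$, agree after rounding down to multiples of $1/n$.

The rounded logistic values are determined by the position of the weights relative to $O(n^2)$ hyperplanes. For fixed $D$, any $N$ affine functions on $\mathbb R^D$ have $O(N^D)$ sign patterns. Hence there are $n^{O(1)}$ classes.

The probability of moving to child $a$ is $P=(1+\sum_{b\ne a}(1/s_b-1))^{-1}$, where $s_b=g((\mathbf w_a-\mathbf w_b)^\top\mathbf x_i)$. Since $\partial P/\partial s_b=(P/s_b)^2\le1$, each $p_U(y|\mathbf x_i)$ varies by $O(1/n)$ within a class.

For a given class, let $u_i(y)$ be the supremum of $p_U(y|\mathbf x_i)$ over its trees. Put $p_i(y)=p_T(y|\mathbf x_i)$ and $h_i=\sum_y(\sqrt{u_i(y)}-\sqrt{p_i(y)})^2$. Then

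$$\mathbb E\sqrt{u_i(y_i)/p_i(y_i)}=\sum_y\sqrt{u_i(y)p_i(y)}=1-\tfrac12h_i+O(1/n)\le e^{-h_i/2+O(1/n)}.$$

By independence, $\prod_{i\le n}e^{h_i/2}\sqrt{u_i(y_i)/p_i(y_i)}$ has mean $O(1)$. Apply Markov's inequality, a union bound over the classes, and the Borel–Cantelli lemma. Almost surely, for all large $n$, this product is at most $n^{O(1)}$ in every class. Taking logarithms, every tree $U$ satisfies

$$\mathcal L_n(U)-\mathcal L_n(T)+\sum_ih_i\le O(\log n),$$

with the $h_i$ of its class. For $U=\hat T_n$, comparison with $T$ in Equation (3) gives

$$\sqrt n\,\big(|\hat T_n|-|T|\big)+\sum_ih_i\le O(\log n).$$

Thus $|\hat T_n|\le|T|$ for large $n$, and $\sum_ih_i=O(\sqrt n)$.

*Passing to the limit.* From any subsequence of $(\hat T_n)$, extract a further one along which the shape is fixed and the leaf distributions converge. We may also require that each sibling difference either converges, or tends to infinity with a limiting direction. Choose a closed ball $B$ in the support that misses the hyperplanes orthogonal to these directions. On $B$, the score of each divergent difference tends uniformly to $+\infty$ or uniformly to $-\infty$.

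Delete each child whose score falls infinitely far below that of a sibling, together with its subtree. This relation has no cycles, so every surviving internal node keeps a child. The differences between surviving siblings converge. After merging single children, we obtain a limit tree $T'$ with $|T'|\le|T|$ such that $p_{\hat T_n}\to p_{T'}$ uniformly on $B$.

Suppose $p_{T'}$ and $p_T$ differ at an interior point of $B$. Then, for large $n$, the numbers $h_i$ are bounded away from zero for all $\mathbf x_i$ in some fixed rational ball. This ball receives a positive fraction of the sample, contradicting $\sum_ih_i=O(\sqrt n)$.

Hence $T'\sim T$, and Theorem 1 gives $T'\cong T$. In particular, no leaf was deleted, so no sibling difference diverged. Every subsequence therefore has a further subsequence that converges to $T$ in the stated sense, which proves the theorem. $\square$

## 6. Conclusion

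Distinct sibling weights do not determine a probabilistic label tree, or even whether it is balanced. Rationally independent contrasts and distinct leaf distributions do determine it among trees with no more leaves, because pruning exposes each sibling difference as a single logistic curve. These conditions are sufficient, and we do not classify the identifiable trees that violate them. Under the assumptions of Theorem 2, data from a balanced tree lead penalized joint maximum likelihood to that same tree. Stagewise training has no such guarantee for the weights.
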